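# Learning Prices Once: Optimal Regret for Vector Data Trading under Single Crossing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of vector queries who serves $C$ query clusters with $K$ retrieval configurations faces $CK$ unknown demand curves. If the curves are unrelated, regret over $T$ rounds is at least of order $(CK)^{1/3}T^{2/3}$. We study the problem under single crossing, the classical assumption of quality pricing. Every curve may have its own shape, with jumps and flat parts, and the order of the curves is unknown.

We prove that the minimax regret is $\sqrt{CKT}+T^{2/3}$ up to logarithmic factors. The nonparametric cost of pricing is thus paid once for the whole market. For demand of Hölder smoothness $\beta$, the second term becomes $\min\{T^{2/3},C^{\beta/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}\}$, which is also tight. The algorithm runs in polynomial time and allows adversarial arrivals.

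## I. Introduction

### A. Background and Motivation

A vector database can answer one query in many ways. A deeper search returns better neighbors at a higher cost, and the value of the improvement depends on the query and on the buyer. Cheng et al. [1] formulated the resulting learning problem. Queries are grouped into clusters. In each round, the seller chooses a retrieval configuration and a price, and then observes a noisy response and a noisy cost.

Their framework splits regret into a configuration term and a pricing term, and it learns each cluster separately. Transfer between clusters is left as future work. For unrelated demand curves, however, the costs of learning multiply: a profitable price can hide on any of the $CK$ curves (Theorem 2(c)).

The theory of quality pricing [4] supplies a natural link between the curves: *buyers who value retrieval more also value an improvement in retrieval more*. This is single crossing. It provides no common demand shape that could be estimated and then shifted or rescaled. Three questions arise.

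**Key Question 1.** *Does single crossing alone make the costs of learning configurations and prices add?*

**Key Question 2.** *Can one cluster use another's price experiments when their demand curves, costs and optimal prices all differ?*

**Key Question 3.** *Can this be done at near-optimal prices, when clusters arrive in an arbitrary order?*

### B. Key Contributions

We answer all three questions affirmatively. Write

$$P_\beta=\min\Big\{T^{2/3},\;C^{\frac{\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\Big\}.$$

The case $\beta=1$ requires no regularity and gives $P_1=T^{2/3}$.

- **Additive Regret.** One algorithm achieves regret $\tilde O(\sqrt{CKT}+P_\beta)$. In a gap-dependent form of the bound, a configuration with gap $\Delta$ costs only $\tilde O(1/\Delta)$ (Theorem 1).
- **Matching Lower Bounds.** Both terms are necessary. Without single crossing, regret is $\Omega\big((CK)^{\beta/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}\big)$ (Theorem 2).
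- **Continuous Queries and Configurations.** Suppose demand and cost are $\alpha$-Hölder in $m$ query and configuration coordinates. The minimax exponent is then $\max\{2/3,(m+\alpha)/(m+2\alpha)\}$ (Theorem 3). For $m\ge\alpha$, this is the exponent of the bandit problem with no price to choose.
- **Sharing without a Common Shape.** The proof shows that the near-optimal parts of all $CK$ curves can be determined to accuracy $\varepsilon$ from $\tilde O(CK+1/\varepsilon)$ local measurements.

Section II reviews related works, and Section III gives the model. Section IV presents the framework and the main theorem. Sections V and VI develop its two stages. Section VII treats optimality, and Section VIII concludes. All proofs are in the appendices.

## II. Related Works

### A. Data Trading Methods

Query pricing has mainly concerned relational data and arbitrage [3]. For vector queries, [1] bounds pricing regret at the optimal configuration by $\tilde O(T_\varsigma^{(\beta+1)/(2\beta+1)})$ in a cluster with $T_\varsigma$ rounds. Its general bound on configuration regret contains an additive term that is not quantified. PRISM [2] reduces exploration through offline profiling and a parametric demand model. We retain the nonparametric model of [1] and bound the total regret.

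### B. Dynamic Pricing

For one demand curve, the minimax rate is $T^{2/3}$ in general [6] and $T^{(\beta+1)/(2\beta+1)}$ under smoothness [7].

The closest work on sharing between curves is that of Tullii et al. [8]. Their valuations are a function of the context plus noise from one common distribution. For $\alpha$-Hölder functions of $m$ coordinates, they obtain the exponent $(m+2\alpha)/(m+3\alpha)$. Han et al. [12] obtain the same exponent for a model with censored demand.

Recent results handle discontinuous noise distributions [9], multimodal revenue [10], and faster rates under unimodality [11]. These three also use a common noise distribution, so that all demand curves are translates of one curve. Translation families are a special case of our model.

### C. Multi-armed Bandit Frameworks

Single crossing makes the matrix of valuations a Monge matrix, up to the order of its rows. Row maxima of a Monge matrix can be found from linearly many exact entries [13], and such matrices can be estimated from noisy observations of all entries [14]. Rank-one bandits [15] exploit a stronger algebraic structure. Here entries cannot be observed directly, unprofitable experiments incur regret, and the seller does not choose the cluster.

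We borrow several standard tools:

- Lipschitz envelopes;
- determinant-maximizing designs [16] and elimination with approximate linear models [17];
- short augmenting paths in assignments with spare capacity [18] (a related reassignment problem appears in [19]);
- the lower-bound argument of [20].

## III. System Model

### A. Online Vector Data Trading

There are $C$ clusters and $K$ configurations. A *product* is a pair $j=(\varsigma,e)$ of a cluster and a configuration.

*1) Data Buyer Modeling.* A buyer has a private rank $u$, uniform on $[0,1]$. Product $j$ has an unknown nonincreasing valuation function $v_j:[0,1]\to[0,1]$. Its demand at price $p\in[0,1]$ is
$$f_j(p)=\Pr[v_j(u)\ge p].$$
Every distribution of valuations on $[0,1]$ has such a representation.

**Assumption 1 (Single Crossing).** *For any two products $j,k$, the function $v_j-v_k$ is monotone.*

Equivalently, the valuation distributions are totally ordered by dispersion [5]. The assumption holds whenever $v_j(u)=\Psi(u,q_j)$, where $q_j$ is a real quality index and $\Psi$ has increasing differences in buyer type and quality. Neither $\Psi$ nor the indices need be known. The shapes can differ widely, since consecutive valuation functions in the order may differ by arbitrary nonincreasing functions.

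**Assumption 2 (Optional Smoothness).** *Fix known $\beta\ge1$ and $L\ge1$, and let $\kappa=\lceil\beta\rceil$. If $\beta>1$, then on every price interval of length $h$, each $f_j$ is within $Lh^\beta$ of a polynomial of degree less than $\kappa$. If $\beta=1$, nothing is assumed.*

*2) Data Seller Modeling.* Product $j$ has an unknown mean cost $g_j\in[0,1]$. In round $t$, a cluster $\varsigma_t$ arrives. It may be chosen adversarially, based on the past. The seller offers a configuration $e_t$ at price $p_t$.

With $j_t=(\varsigma_t,e_t)$, the seller observes a response $s_t\in[0,1]$ and a cost $c_t\in[0,1]$. Their conditional means are $f_{j_t}(p_t)$ and $g_{j_t}$. As in [1], the expected reward of an offer is $f_j(p)(p-g_j)$.

### B. Problem Formulation

Let $\pi_\varsigma$ be the supremum of the expected reward in cluster $\varsigma$. For $j=(\varsigma,e)$, write $\pi_j=\pi_\varsigma$ and
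$$\Delta_j=\pi_j-\sup_p f_j(p)(p-g_j).$$
Price $1$ earns a nonnegative reward, so $0\le\Delta_j\le\pi_j\le1$. The objective is to minimize
$$R(T)=\sum_{t\le T}\big[\pi_{\varsigma_t}-f_{j_t}(p_t)(p_t-g_{j_t})\big].$$

The notation $\tilde O$ hides powers of $\log(CKT)$ and constants depending on $\beta$ and $L$. We assume that $T$ exceeds a sufficiently large constant.

## IV. Shared Learning Framework

### A. Problem Reformulation

Single crossing compares products at equal demand levels. The price that yields a given demand cannot be estimated where demand is flat, so we replace it by a Lipschitz envelope.

Let $D=\lceil\log_2T\rceil$. For each $\sigma\in\{1,\frac12,\dots,2^{-D}\}$, call $(\sigma/2,\sigma]$ a *block*. Its *grid points* are $\sigma(\frac12+\frac{i}{2T})$ for $1\le i\le T$. For a demand level $z$ in this block, define
$$\varphi_j(z,p)=\sigma p-4\big(z-f_j(p)\big)^+,\qquad V_j(z)=\sup_p\varphi_j(z,p),$$
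$$U_j(z)=\frac z\sigma V_j(z)-zg_j,\qquad G_j(z)=\frac\sigma z\big(\pi_j-U_j(z)\big)=\pi_j\frac\sigma z-V_j(z)+\sigma g_j.$$
We extend these functions to the block's left endpoint when needed. Here $V_j$ is a scaled price, $U_j$ a surrogate reward, and $G_j$ a surrogate gap.

**Lemma 1 (Envelope).**

*(a) On each block, $V_j$ is nonincreasing and $4$-Lipschitz, with values in $[0,\sigma]$.*

*(b) For every $p$, we have $\frac z\sigma\varphi_j(z,p)-zg_j\le\pi_j-\Delta_j-(z-f_j(p))^+$. In particular, $G_j\ge\pi_j-U_j\ge\Delta_j$.*

*(c) Each cluster has a product $j$ and a grid point $z$ with $U_j(z)\ge\pi_j-3/T$.*

*(d) On each block, $V_j-V_k$ is monotone for all $j,k$.*

The proof is in Appendix A. Parts (b) and (c) show that the envelope preserves the optimal reward. Part (d) shows that it also preserves single crossing.

### B. Algorithm Design

Each cluster moves at its own pace through *levels* $\varepsilon=4,2,1,\frac12,\dots$. Let $\Lambda$ be the least power of two that is at least $1024D^2$. The parameters of level $\varepsilon$ are
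$$B=50D,\qquad w=B\varepsilon,\qquad \eta=\varepsilon/\Lambda,\qquad h=\Big(\frac{\eta}{2(\kappa+1)L}\Big)^{1/\beta}.$$

A cluster enters the level with estimates $\hat\pi_j$, $\hat G_j\le w$ and $\hat V_j$. The estimate $\hat\pi_j$ is common to the cluster's products. The intended invariant, at all grid points, is
$$|\hat\pi_j-\pi_j|\le\varepsilon,\qquad |\hat G_j-\min(G_j,w)|\le\varepsilon,\qquad |\hat V_j-V_j|\le\varepsilon\ \text{ wherever }\hat G_j<w.\tag{H$_\varepsilon$}$$
Zero estimates satisfy (H$_4$). Entry estimates remain fixed during the level, and they stay available to other clusters afterward.

Bisect each block repeatedly into left-open intervals, called *nodes*. The block itself is the root. Leaves have depth $\ell=\min\{D,\lceil\log_2(1/h)\rceil\}$. A node of depth $D$ contains at most one grid point.

**Algorithm 1 (one level, for one cluster).**

1. *Stage I.* For each product $j$ and node $I$, select a representative and a set $A_j(I)$ of grid points (Section V).
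2. *Stage II, roots.* For each nonempty root set $A_j(I)$, probe product $j$ at its two extreme points (Section VI-A). This also gives a cost estimate $\hat g_j$.
3. *Stage II, descent.* For depths $i=0,\dots,\ell$, obtain the results of all depth-$i$ tasks held by the cluster's products, and apply the transfer rule (Section VI-B). This gives estimates $V_j^+$ on the leaf sets. Call their points *refreshed*.
4. *Update.* At refreshed points, put $U_j^+(z)=\frac z\sigma V^+_j(z)-z\hat g_j$. Let $\pi^+$ be the largest of these values in the cluster. Put $G_j^+=\min\{w/2,\frac\sigma z(\pi^+-U_j^+)\}$ at refreshed points and $G_j^+=w/2$ elsewhere. Enter level $\varepsilon/2$ with $(\pi^+,G^+,V^+)$.

Only probes consume rounds. Whenever a cluster arrives, it posts the next offer of its current probe. If inaccurate samples leave a step undefined or a level without probes, the cluster posts arbitrary offers from then on.

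### C. Regret Guarantee

**Theorem 1 (Additive Regret).** *Let $J^*$ contain one product with $\Delta_j=0$ from each cluster. Under Assumptions 1 and 2, Algorithm 1 runs in time polynomial in $C,K,T$. With probability at least $1-1/T$,*
$$R(T)=\tilde O\Big(\min\Big\{\sqrt{CKT},\ \sqrt{CT}+\sum_{j\notin J^*}\frac1{\Delta_j}\Big\}+P_\beta\Big).$$

The proof is in Appendix F. For one cluster, the theorem gives $\tilde O\big(\sum_{j\notin J^*}1/\Delta_j+T^{(\beta+1)/(2\beta+1)}\big)$. This is the kind of decomposition sought in [1]. For many clusters, the pricing term never exceeds $T^{2/3}$.

## V. Stage I: Representative Selection

### A. Algorithm Design

Products can share measurements only if they use the same demand levels. Stage I arranges this without taking samples. For a node $I$ of depth $i$, and products that have entered the level, define
$$d_I(j,k)=\max\Big\{\max_{\text{grid }z\in I}|\hat G_j(z)-\hat G_k(z)|,\ 2^{-i}|\hat\pi_j-\hat\pi_k|\Big\}.$$

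At each level, every node keeps a list of products, shared by all clusters. The call $\mathrm{Net}_I(k)$ returns the first listed product within distance $5\varepsilon$ of $k$. If there is none, it appends $k$ and returns it. Repeated calls therefore give the same answer.

**Algorithm 2 (representatives of product $j$).**

1. At a root $I$, set $\mathrm{rep}_j(I)=\mathrm{Net}_I(j)$.
2. At a child $I'$ of $I$, set $\mathrm{rep}_j(I')=\mathrm{Net}_{I'}(\mathrm{rep}_j(I))$.
3. At a node $I$ of depth $i$, set $A_j(I)=A(I,\mathrm{rep}_j(I))$, where
$$A(I,k)=\{\text{grid }z\in I:\ \hat G_k(z)\le w-(7+5i)\varepsilon\}.$$
Do not descend below a node whose set is empty.

### B. Theoretical Analysis

Call $z$ *usable* for $j$ if $G_j(z)\le w$ and $|\hat V_j(z)-V_j(z)|\le\varepsilon$. The next two lemmas assume that (H$_\varepsilon$) holds for every cluster that enters the level.

**Lemma 2 (Representatives).** *Every point of $A_j(I)$ is usable for $j$. The set $A_j(I)$ contains the sets of its children, and it contains every grid point of $I$ with $G_j\le w/2$. At depth $i$, we have $2^{-i}|\pi_j-\pi_{\mathrm{rep}_j(I)}|\le12\varepsilon$.*

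Call a pair $(I,k)$ *open* if $k$ is listed at $I$ and $A(I,k)\neq\emptyset$. Let $M_\varepsilon$ count the products that enter the level and have $\Delta_j\le w$. Put
$$N_\varepsilon=M_\varepsilon+\min\{1/\varepsilon,\ C\varepsilon^{-1/\beta}\}.$$

**Lemma 3 (Few Representatives).** *Level $\varepsilon$ has $\tilde O(N_\varepsilon)$ open pairs.*

Both proofs are in Appendix B. Lemma 3 is the source of additivity. Among products that are near-optimal on both sides of a node, a steeper curve cannot belong to a much less profitable cluster. Steepness and profit thus form an approximate chain, and a chain meets few cells of a two-dimensional grid.

## VI. Stage II: Shared Demand Learning

### A. Local Probes

A *batch of accuracy $\gamma$* repeats one offer for $\lceil8\kappa^2\gamma^{-2}\ln(4T^2)\rceil$ rounds of its cluster. By the Azuma–Hoeffding inequality, its average response and average cost are within $\gamma/(4\kappa)$ of their means, except with probability $T^{-2}$.

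At most $T$ batches receive a round. With probability at least $1-1/T$, all completed batches are therefore accurate. **The analysis is conditional on this event.** It uses only the weaker error bound $\gamma/(2\kappa)$.

**Algorithm 3 (probe of product $j$ on a nonempty set $Z$ of usable points in one leaf).**

1. Declare *live* every pair $(z,p)$ such that $z\in Z$, the price $p\in[0,1]$ is a multiple of $\eta/\sigma$, and $|\sigma p-\hat V_j(z)|\le10w$.
2. For $\gamma=\frac12,\frac14,\dots,\eta$, do the following.
   - Divide the price axis into half-open bins of length $h$.
   - In a bin with at most $\kappa$ live prices, run a batch of accuracy $\gamma$ at each one.
   - In any other bin, run such batches at $\kappa$ live prices that maximize the absolute Vandermonde determinant. Interpolate by a polynomial of degree less than $\kappa$.
   - Store the resulting demand estimate $\hat f$ with each live pair. Retire the pair if $|\hat f-z|>\gamma+3w$.
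3. For each $z$, output $Y(z)=\max_p\{\sigma p-4(z-\hat f)^+\}$. The maximum includes retired pairs, with their last estimates.
4. Let $\hat p$ attain this maximum for one $z\in Z$. Run a *closing batch* of accuracy $\eta$, at price $\hat p$ if $\hat\pi_j>13w$ and at price $1$ otherwise. Output its average cost $\hat g_j$.

**Lemma 4 (Probe).** *A completed probe lasts at least $\eta^{-2}$ rounds. It satisfies $|Y-V_j|\le5\eta$ on $Z$ and $|\hat g_j-g_j|\le\eta$. Its closing offer has regret at most $16w$ per round. Any probe, completed or not, has total regret $\tilde O(1/\varepsilon)$.*

The proof is in Appendix C.

### B. Transfer between Products

For an open pair $(I,k)$, let $a$ and $b$ be the smallest and largest points of $A(I,k)$. Define its *ports* as follows.

- At a leaf, the ports are all points of $A(I,k)$.
- At any other node, the ports are $a$, $b$, and the extreme points of the nonempty sets $A(I',\mathrm{Net}_{I'}(k))$ for the children $I'$.

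By Lemma 2, all ports lie in $[a,b]$ and are usable for every product represented by $k$ at $I$.

At each node with $A_j(I)\ne\emptyset$, product $j$ has an estimate $\rho\in\eta\mathbb Z$ of the drop $V_j(a)-V_j(b)$. We say that $j$ *holds the task* $(I,\mathrm{rep}_j(I),\rho)$. At a root, $j$ uses its own probes: $\rho$ is $Y(a)-Y(b)$ rounded to $\eta\mathbb Z$, and $V_j^+(a)=Y(a)$.

Any holder may execute a task by probing its own curve at the ports. This takes one probe at a leaf and at most six single-point probes elsewhere. The first completed table $Y$ is published, and every holder uses the *transfer rule*
$$\delta(z,z')=\rho+[Y(z)-Y(z')]-[Y(a)-Y(b)]\qquad(z\le z'\text{ ports}).\tag{1}$$

For a child with extreme points $a',b'$, the holder sets $V_j^+(a')=V_j^+(a)-\delta(a,a')$. Its drop estimate for that child is $\delta(a',b')$ rounded to $\eta\mathbb Z$. At a leaf, it sets $V_j^+(z)=V_j^+(a)-\delta(a,z)$ for all ports $z$.

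**Lemma 5 (Transfer).** *Every cluster that enters level $\varepsilon$ satisfies (H$_\varepsilon$). Only $O(\log T)$ levels are entered, and level $\varepsilon$ has $\tilde O(N_\varepsilon)$ distinct tasks.*

The proof is in Appendix D. The two terms $\rho$ and $Y(a)-Y(b)$ in (1) nearly cancel, but keeping them is essential to the analysis. They turn the inherited error into a convex combination of two earlier errors. Without them, the error bound would double at every depth.

### C. Scheduling under Arbitrary Arrivals

A cluster cannot wait for another to finish a task, because the other may never return. Nor can all holders repeat every task. We balance the work separately for each level and depth.

Let $S_\varsigma$ be the set of unfinished tasks of this level and depth held by cluster $\varsigma$. The cluster participates from the time it reaches this depth until $S_\varsigma$ is empty. Give task $\chi$ the capacity $\lceil2\lambda(\chi)\rceil$, where
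$$\lambda(\chi)=\sum_{\text{participating }\varsigma:\ \chi\in S_\varsigma}\frac1{|S_\varsigma|}.$$

**Algorithm 4 (scheduler).** Keep each participating cluster assigned to one of its tasks, within these capacities. Insert an unassigned cluster along a shortest augmenting path. Each assignment or reassignment starts a fresh *attempt* and abandons the cluster's previous one.

**Lemma 6 (Scheduling).** *An augmenting path always exists. If $n_1$ clusters participate and $n_2$ tasks are completed, the number of attempts is $\tilde O(n_1+n_2)$, for every arrival order.*

The proof is in Appendix E.

## VII. Optimality and Extensions

### A. Lower Bounds

**Theorem 2 (Lower Bounds).** *Fix $\beta\ge1$ and a sufficiently large constant $L$. Let $CK\le T$. For each statement below and every algorithm, some instance satisfying Assumption 2 has the stated expected regret.*

*(a) Under Assumption 1, with $K\ge2$: $\Omega(\sqrt{CKT})$.*

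*(b) Under Assumption 1, even with zero costs: $\Omega(P_\beta)$.*

*(c) Without Assumption 1: $\Omega\big((CK)^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\big)$.*

The proof is in Appendix G. Together with Theorem 1, it shows that the minimax regret under single crossing is $\tilde\Theta(\sqrt{CKT}+P_\beta)$ for $K\ge2$ and $CK\le T$. Part (b) also shows that smoothness stops helping once $C\ge T^{(\beta-1)/(3\beta)}$.

### B. Continuous Queries and Configurations

Now let products be pairs $(x,e)\in[0,1]^{m_1}\times[0,1]^{m_2}$. The query descriptor $x$ is chosen adversarially, and the seller chooses $e$. Let $m_2\ge1$ and $m=m_1+m_2$. Regret is measured against the best offer for each query.

**Theorem 3 (Continuous Markets).** *Suppose Assumption 1 holds. Suppose also that $g_{x,e}$ and $f_{x,e}(p)$ are $\alpha$-Hölder in $(x,e)$, uniformly in $p$, with $\alpha\in(0,1]$ and a fixed constant. Then the minimax regret is*
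$$\tilde\Theta\big(T^{2/3}+T^{\frac{m+\alpha}{m+2\alpha}}\big).$$

The proof is in Appendix H. No continuity in the price is required. The exponent is strictly below the exponent $(m+2\alpha)/(m+3\alpha)$ of [8], although the curves need not be translates.

## VIII. Conclusion

Under single crossing, learning retrieval configurations and prices costs the sum of a finite-armed bandit term and one pricing term. We determined both up to logarithmic factors, for all numbers of clusters and configurations and every smoothness order.

The logarithmic factors are large, and we make no claim about empirical performance. Two directions remain open: buyers with several independent taste parameters, and markets made of a few single-crossing families whose membership is unknown.

## Appendix A. Proof of Lemma 1

**(a)** Each $\varphi_j(\cdot,p)$ is nonincreasing, $4$-Lipschitz and at most $\sigma$. Moreover, $\varphi_j(z,0)=0$.

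**(b)** Since $z/\sigma\ge\frac12$, the left side is at most $z(p-g_j)-2(z-f_j(p))^+$. If $p\ge g_j$, then
$$z(p-g_j)\le f_j(p)(p-g_j)+(z-f_j(p))^+\le\pi_j-\Delta_j+(z-f_j(p))^+.$$
If $p<g_j$, then $z(p-g_j)\le0\le\pi_j-\Delta_j$. Either case gives the claim.

**(c)** If $\pi_\varsigma\le2/T$, take a grid point $z\le1/T$ and use $U_j(z)\ge-z$. Otherwise, take an offer $(j,p)$ with reward above $\pi_\varsigma-1/T$. Then $p>g_j$ and $f_j(p)>1/T$. The largest grid point $z\le f_j(p)$ is within $1/T$ of $f_j(p)$. Hence $U_j(z)\ge z(p-g_j)\ge\pi_\varsigma-2/T$.

**(d)** We first show that
$$V_j(z)=\sup_{0\le u<z}\{\sigma v_j(u)-4(z-u)\}.\tag{2}$$
For "$\ge$", take $p=v_j(u)$, which has $f_j(p)\ge u$. For "$\le$", suppose first that $f_j(p)>0$. Every $u<\min\{z,f_j(p)\}$ has $v_j(u)\ge p$, and we let $u$ increase to this minimum. If $f_j(p)=0$, then $\varphi_j(z,p)<0$, whereas the right side of (2) is nonnegative.

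Put $H_j(u)=\sigma v_j(u)+4u$. By (2), for $z<z'$,
$$V_j(z')-V_j(z)=-4(z'-z)+\Big(\sup_{[z,z')}H_j-\sup_{[0,z)}H_j\Big)^+.$$
By symmetry, we may assume that $\omega=H_k-H_j$ is nonincreasing. Replacing $H_j$ by $H_k$ adds at most $\omega(z)$ to the first supremum and at least $\omega(z)$ to the second. Thus $V_k(z')-V_k(z)\le V_j(z')-V_j(z)$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $I$ have depth $i$, and let $k=\mathrm{rep}_j(I)$. Summing along the path from the root gives $|\hat G_j-\hat G_k|\le5(i+1)\varepsilon$ on $I$.

On $A_j(I)$ we therefore have $\hat G_j\le w-2\varepsilon$. These points are usable by (H$_\varepsilon$).

Passing to a child changes the representative's $\hat G$ by at most $5\varepsilon$ and lowers the threshold by $5\varepsilon$. Hence the sets are nested.

If $G_j(z)\le w/2$, then
$$\hat G_k(z)\le w/2+(6+5i)\varepsilon\le w-(7+5i)\varepsilon,$$
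since $B/2\ge13+10D$. This holds at every node containing $z$, so the descent reaches the leaf of $z$.

Finally, $2^{-i}|\hat\pi_j-\hat\pi_k|\le5\varepsilon\sum_{r\le i}2^{r-i}\le10\varepsilon$. Adding the two estimation errors gives $12\varepsilon$. ∎

**Proof of Lemma 3.** There are $O(\log^2T)$ choices of block and depth. Fix one block and one depth $i$.

Call $k$ *flanked* at $I$ if the block has grid points with $G_k\le w$ both to the left and to the right of $I$.

*Unflanked pairs.* If $(I,k)$ is open, then $I$ contains a grid point with $G_k\le w$. Thus $\Delta_k\le w$ by Lemma 1(b). If $k$ is not flanked, then $I$ contains the first or the last such point of the block. There are at most $2M_\varepsilon$ pairs of this kind.

*Signatures.* Let $\xi_I$ and $r_k$ be the drops of $\sigma/z$ and of $V_k$ across $I$. Then
$$2^{-i-1}\le\xi_I\le2^{1-i},\qquad 0\le r_k\le2^{1-i}.$$
Give $k$ the signature
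$$(n_1,n_2,n_3)=\Big(\lfloor\pi_k\xi_I/\varepsilon\rfloor,\ \lfloor r_k/\varepsilon\rfloor,\ \lfloor\inf_IG_k/\varepsilon\rfloor\Big).$$

Suppose $j$ and $k$ have the same signature. Since $V_j-V_k$ is monotone, the oscillation of $G_j-G_k$ on $I$ is at most
$$|\pi_j-\pi_k|\xi_I+|r_j-r_k|\le2\varepsilon.$$
The number $\inf_IG_j-\inf_IG_k$ lies between the infimum and the supremum of $G_j-G_k$. Hence $|G_j-G_k|\le3\varepsilon$ on $I$. Also, $2^{-i}|\pi_j-\pi_k|\le2\varepsilon$. By (H$_\varepsilon$), we get $d_I(j,k)\le5\varepsilon$.

Distinct listed products therefore have distinct signatures. For open pairs, $n_3\in\{0,\dots,B\}$.

*Flanked pairs.* Let $j,k$ be flanked at $I$, with $r_j<r_k$. Then $W=V_k-V_j$ is nonincreasing on the block. Choose $y$ to the left of $I$ with $G_j(y)\le w$, and $y'$ to the right with $G_k(y')\le w$. Put $\xi=\sigma/y-\sigma/y'\ge\xi_I$. Since all gaps are nonnegative,
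$$\begin{aligned}0<r_k-r_j&\le W(y)-W(y')\\&=(\pi_k-\pi_j)\xi-G_k(y)+G_k(y')+G_j(y)-G_j(y')\\&\le(\pi_k-\pi_j)\xi+2w.\end{aligned}\tag{3}$$

This has two consequences.

First, $(\pi_j-\pi_k)\xi_I\le2w$. Among flanked products with a given value of $n_1+n_2$, the coordinate $n_1$ thus takes $O(B)$ values. Since $n_1+n_2\le2^{2-i}/\varepsilon$, node $I$ has $O(B^2(1+2^{-i}/\varepsilon))$ flanked open pairs.

Second, products in the same cluster have the same $n_1$, and (3) gives $r_k-r_j\le2w$. Node $I$ therefore also has $O(B^2C)$ flanked open pairs.

Summing over the $2^i$ nodes gives $O(B^2\min\{2^i+1/\varepsilon,\ C2^i\})$. The claim follows from $2^i\le2/h=\tilde O(\varepsilon^{-1/\beta})$ and $\beta\ge1$. ∎

## Appendix C. Proof of Lemma 4

We omit the subscript $j$. Every candidate pair satisfies $|\sigma p-V(z)|\le11w$. Consequently,
$$z(p-g)\ge U(z)-11w\ge\pi-12w.\tag{4}$$

*Demand estimates.* We claim that $|\hat f-f(p)|\le\gamma$ for all live pairs at stage $\gamma$. This is immediate for sampled prices. If $\beta=1$, then $h<\eta/\sigma$, so all live prices are sampled.

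Otherwise, consider a bin in which we interpolate. By Cramer's rule and maximality of the determinant, each Lagrange basis polynomial has absolute value at most $1$ at every live price in the bin. The error is therefore at most
$$\kappa\cdot\frac{\gamma}{2\kappa}+(\kappa+1)Lh^\beta=\frac\gamma2+\frac\eta2\le\gamma.$$

*Accuracy.* Rounding a price down to a multiple of $\eta/\sigma$ lowers $\varphi$ by at most $\eta$. Hence some such multiple $p^*$ has $\varphi(z,p^*)\ge V(z)-\eta$. Lemma 1(b) gives $(z-f(p^*))^+\le w+\eta\le2w$. Thus $V(z)-\eta\le\sigma p^*\le V(z)+8w$, and $(z,p^*)$ is a candidate.

Write $\hat\varphi=\sigma p-4(z-\hat f)^+$. There are three kinds of pairs.

- If a pair is retired with $\hat f>z$, then $f(p)>z$ and $\hat\varphi=\varphi$.
- If a pair is retired with $\hat f<z$, then $f(p)<z-3w$, so $p\ne p^*$. Moreover, $\hat\varphi<\sigma p-12w\le V(z)-w$.
- If a pair is never retired, then $|\hat\varphi-\varphi|\le4\eta$ and $f(p)\ge z-4w$.

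It follows that $V(z)-5\eta\le Y(z)\le V(z)+4\eta$. The maximizer $\hat p$ is not of the second kind, so $f(\hat p)\ge z-4w$.

*Closing batch.* If $\hat\pi>13w$, then $\pi>12w$, and (4) gives $\hat p>g$. Hence $f(\hat p)(\hat p-g)\ge\pi-16w$. Otherwise $\pi\le14w$, and price $1$ has nonnegative reward. The length of this batch gives the stated duration and cost accuracy.

*Number of batches.* If $Z$ has more than one point, its leaf has $2^{-\ell}\le h$. For $z,z'\in Z$, we have $\pi\le U(z)+w\le\sigma+w$, and so
$$|V(z)-V(z')|\le2h\pi+w\le2h\sigma+3w.$$
In all cases, the candidate prices lie in an interval of length $2h+25w/\sigma$. If $h\ge\eta/\sigma$, this interval meets $O(w/\eta)$ bins. Otherwise, it contains $O(w/\eta)$ multiples of $\eta/\sigma$. Each stage thus has $O(\kappa w/\eta)=\tilde O(1)$ batches.

*Regret.* A pair that is live at the start of stage $\gamma$ has $|f(p)-z|\le4\gamma+3w$. This follows from the previous test, and it is trivial at the first stage. By (4), its price has regret at most $15w+4\gamma$. The total regret is
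$$\tilde O\Big(\sum_\gamma\frac{w+\gamma}{\gamma^2}\Big)=\tilde O(w/\eta^2)=\tilde O(1/\varepsilon).\qquad∎$$

## Appendix D. Proof of Lemma 5

We use induction on the level, with the hypothesis that (H$_\varepsilon$) holds on entry and that $\eta\ge3/T$. Both hold at $\varepsilon=4$.

*Errors in the drops.* We claim that, at depth $i$, every holder's $\rho$ is within $E_i=21(i+1)\eta$ of its true drop. At a root, this follows from Lemma 4.

Let $j$ hold a task that was executed by $j'$. Write $r,r'$ for their true drops over $[a,b]$. Since $V_j-V_{j'}$ is monotone, for ports $z\le z'$ there is $\theta\in[0,1]$ such that
$$[V_j(z)-V_j(z')]-[V_{j'}(z)-V_{j'}(z')]=\theta(r-r').$$
If the table $Y$ were exact, (1) would give
$$\delta(z,z')-[V_j(z)-V_j(z')]=\theta(\rho-r)+(1-\theta)(\rho-r').$$
Both products hold the task, so the right side is at most $E_i$ in absolute value. The four table entries add at most $20\eta$, and rounding adds at most $\eta$. This proves the claim at depth $i+1$.

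*The next invariant.* Summing along a path, at every refreshed point,
$$|V_j^+-V_j|\le5\eta+\sum_{i=0}^D21(i+2)\eta\le110D^2\eta\le\varepsilon/9.$$
Hence $|U_j^+-U_j|\le\varepsilon/9+\eta$.

The point in Lemma 1(c) has $G_j\le6/T\le w/2$, so it is refreshed by Lemma 2. Since $U_j\le\pi_j$ everywhere, we obtain $|\pi^+-\pi_j|\le\varepsilon/9+2\eta\le\varepsilon/8$.

At refreshed points, it follows that $|G_j^+-\min(G_j,w/2)|\le\varepsilon/2$. At all other points, $G_j>w/2$ by Lemma 2, and the estimate is exact. This proves (H$_{\varepsilon/2}$).

A cluster that finishes the level has completed at least one root probe. Thus $\eta^{-2}\le T$. Since $\eta\le1/256$, this gives $\eta/2\ge3/T$ and completes the induction. It also shows that there are $O(\log T)$ levels.

*Number of tasks.* Fix an open pair $(I,k)$. If $\mathrm{rep}_j(I)=k$, then $a$ and $b$ are usable for $j$. Hence the true drop of $j$ is within $w$ of $\pi_j(\sigma/a-\sigma/b)$. Lemma 2 gives $|\pi_j-\pi_k|\xi_I\le24\varepsilon$.

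Thus $\rho$ is within $w+24\varepsilon+E_i\le3w$ of the fixed number $\pi_k(\sigma/a-\sigma/b)$. It takes $O(w/\eta)=\tilde O(1)$ values. Lemma 3 now bounds the number of tasks. ∎

## Appendix E. Proof of Lemma 6

While a task is unfinished, its holders remain participants and their sets only shrink. Its capacity therefore never decreases, and existing assignments remain feasible.

Consider inserting a cluster. Let $Q_0$ consist of that cluster. Let $Q_{r+1}$ consist of $Q_0$ and all clusters assigned to tasks in $\bigcup_{\varsigma\in Q_r}S_\varsigma$. These tasks have total capacity at least
$$2\sum_{\varsigma\in Q_r}\sum_{\chi\in S_\varsigma}\frac1{|S_\varsigma|}=2|Q_r|.$$
If they are all full, then $|Q_{r+1}|\ge2|Q_r|$. A task with spare capacity is thus reached for some $r\le\log_2C$. Each insertion starts at most $1+\log_2C$ attempts.

An insertion occurs only when a cluster joins or when its assigned task is completed. Completing $\chi$ releases at most $2\lambda(\chi)+1$ clusters, with $\lambda(\chi)$ evaluated just before completion.

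A cluster that joins with $n$ tasks contributes at most $1/n+1/(n-1)+\dots+1$ to the sum of these values of $\lambda$. Since $n=O(KT\log T)$, there are $O(n_1\log(KT)+n_2)$ insertions. ∎

## Appendix F. Proof of Theorem 1

Let $C_\varepsilon$ clusters enter level $\varepsilon$. Each has a product with zero gap, so $C_\varepsilon\le M_\varepsilon$. If $\varepsilon<4$, each has also completed a probe at the previous level, so $C_\varepsilon\le4T\eta^2$. For $\varepsilon=4$, we have $C_\varepsilon\le T$, counting only clusters that arrive.

At most $T\eta^2$ probes are completed at this level. We count the probes started as follows.

- Root probes number at most $2(D+1)M_\varepsilon$, and also at most $T\eta^2+C_\varepsilon$.
- Completed tasks number $\tilde O(\min\{N_\varepsilon,T\eta^2\})$, by Lemma 5.
- Attempts are bounded by Lemma 6, applied at each depth. Each attempt has at most six probes.

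In total, $\tilde O(\min\{N_\varepsilon,T\varepsilon^2\})$ probes are started. Every round belongs to a probe, so Lemma 4 gives
$$R(T)=\tilde O\Big(\sum_\varepsilon\min\Big\{\frac{M_\varepsilon}\varepsilon,T\varepsilon\Big\}+\sum_\varepsilon\min\big\{\varepsilon^{-2},\,C\varepsilon^{-1-1/\beta},\,T\varepsilon\big\}\Big).$$

There are $O(\log T)$ levels. Each term of the second sum is at most $P_\beta$. Each term of the first is at most $\sqrt{CKT}$.

Alternatively, $M_\varepsilon\le C+|\{j\notin J^*:\Delta_j\le B\varepsilon\}|$. The first part contributes at most $\sqrt{CT}$ per level. A product $j\notin J^*$ contributes at most $\sum_{\varepsilon\ge\Delta_j/B}1/\varepsilon\le2B/\Delta_j$ in total.

Finally, all tables and lists have polynomial size. Augmenting paths are found by breadth-first search. For fixed $\kappa$, interpolation prices can be found by enumeration. ∎

## Appendix G. Proof of Theorem 2

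We use the following form of the argument in [20].

**Lemma 7 (Hidden Alternatives).** *Let $C'\le T$ clusters each arrive $T'=\lfloor T/C'\rfloor$ times. Suppose each has a base environment, $n\ge2$ alternatives, and disjoint sets of offers $O_1,\dots,O_n$, with the following properties.*

- *Alternative $i$ differs from the base only on $O_i$.*
- *The Kullback–Leibler divergence from the base to the alternative is at most $c_1\varepsilon^2$ per offer.*
- *Under alternative $i$, offers outside $O_i$ have regret at least $c_2\varepsilon$.*

*If $c_1\varepsilon^2T'\le n/8$, then independent uniformly chosen alternatives force expected regret $\Omega(c_2\varepsilon T)$.*

*Proof.* Fix the alternatives of all clusters but one. Let $X_i$ count that cluster's offers in $O_i$. The chain rule and Pinsker's inequality give
$$\mathbb E_iX_i\le\mathbb E_0X_i+T'\sqrt{c_1\varepsilon^2\,\mathbb E_0X_i/2}.$$
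Since $\sum_iX_i\le T'$, the average over $i$ is at most $T'/n+T'/4\le3T'/4$. Sum the resulting regret over the clusters. ∎

Below, $c$ is a sufficiently small constant and observations are Bernoulli.

**(a)** Take $v_j\equiv1$ and mean costs $\frac12$. Alternative $i$ lowers the cost of configuration $i$ by $\varepsilon$. Apply Lemma 7 with $C'=C$, $n=K$ and $\varepsilon=c\sqrt{CK/T}$.

**(b)** Fix a smooth function $F$ on $[0,\infty)$ that decreases strictly from $1$ to $0$ on $[0,1]$ and vanishes afterward. Require $pF(p)\le\frac18$, with equality on $[\frac14,\frac12]$. Let $Q$ be its inverse on $[0,1]$. Fix a smooth function $\psi\ge0$ supported in $(0,1)$, with maximum $1$.

For a large constant $\Gamma$, chosen before $c$, set
$$\varepsilon=cP_\beta/T,\qquad \nu=\Gamma\varepsilon^{1/\beta},\qquad C'=\min\{C,\lceil\varepsilon^{1/\beta-1}\rceil\}.$$
Note that $\varepsilon/\nu\le2/(\Gamma C')$.

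Give all configurations of cluster $\varsigma\in\{1,\dots,C'\}$ zero cost and base demand $F(p/\mu_\varsigma)$, where $\mu_\varsigma=\frac12+\frac{\varsigma}{2C'}$. Unused clusters copy the first cluster and never arrive.

Base revenue is maximal throughout $[\mu_\varsigma/4,\mu_\varsigma/2]$. This interval contains $n=\lfloor1/(8\nu)\rfloor\ge2$ disjoint intervals $(p_i,p_i+\nu)$. Alternative $i$ adds $\varepsilon\psi((p-p_i)/\nu)$ to the demand of all configurations of the cluster.

For large $\Gamma$, the perturbed demand $f$ is still strictly decreasing on $[0,\mu_\varsigma]$. It satisfies Assumption 2 because $\varepsilon/\nu^\beta\le1$. The divergence per offer is $O(\varepsilon^2)$, and prices outside the perturbed interval have regret at least $\varepsilon/8$.

We next check single crossing. The valuation function $v=f^{-1}$ equals $\mu_\varsigma Q$ outside $[\frac14,\frac12]$. Inside this interval, $Q(u)=1/(8u)$ and $v=\mu_\varsigma Q+O(\varepsilon)$. The identity $v'=1/f'(v)$ then gives
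$$v'=\mu_\varsigma Q'+O(\varepsilon/\nu),\qquad Q'\le-\tfrac12.$$
Consider the valuation function of a cluster minus that of a cluster with smaller index. On $[\frac14,\frac12]$, its derivative is at most
$$-\frac1{4C'}+O\Big(\frac1{\Gamma C'}\Big)<0.$$
Outside, it is a positive multiple of $Q$. It is continuous, and hence nonincreasing on $[0,1]$. Thus Assumption 1 holds for every choice of alternatives.

Finally, $C'n=\Omega(\min\{C\varepsilon^{-1/\beta},1/\varepsilon\})$. For small $c$, this exceeds any prescribed constant multiple of $\varepsilon^2T$. Lemma 7 gives regret $\Omega(\varepsilon T)=\Omega(P_\beta)$.

**(c)** Use the base demand $F$ for all products. An alternative now perturbs one price interval of one configuration. Apply Lemma 7 with $C'=C$, $\nu=\Gamma\varepsilon^{1/\beta}$, $n=K\lfloor1/(8\nu)\rfloor$ and $\varepsilon=c(CK/T)^{\beta/(2\beta+1)}$. ∎

## Appendix H. Proof of Theorem 3

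*Upper bound.* Let $\zeta=T^{-\alpha/(m+2\alpha)}$. Partition both cubes into cells small enough that demands and costs vary by at most $\zeta$ on each product of cells. Treat query cells as clusters and the centers of configuration cells as configurations. Then $CK=O(\zeta^{-m/\alpha})$, and the products at the centers satisfy Assumption 1.

Run Algorithm 1 with $\beta=1$, using only levels with $\eta\ge4\zeta$. For large $T$, the first level qualifies. Relative to the centers, a batch of accuracy $\gamma$ has sampling error at most $\gamma/4$ and bias at most $\zeta\le\gamma/4$. The error bound $\gamma/2$ used in the analysis therefore still holds.

After finishing the last level, a cluster repeats the closing offer of one of its probes from that level. By Lemma 4, this costs $\tilde O(\zeta)$ per round. Discretization adds $O(\zeta)$ per round. The total is
$$\tilde O\big(\sqrt{\zeta^{-m/\alpha}T}+T^{2/3}+\zeta T\big),$$
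which is the stated bound.

*Lower bound.* The term $T^{2/3}$ follows from Theorem 2(b), with demand independent of $(x,e)$.

For the other term, let $\varepsilon=cT^{-\alpha/(m+2\alpha)}$. Pack both cubes with disjoint open cubes of radius $\varepsilon^{1/\alpha}$. Queries arrive at the centers $x_\varsigma$ of the query cubes. For each $\varsigma$, choose a center $e_\varsigma$ of a configuration cube uniformly and independently. Take valuations identically $1$, and Bernoulli costs with mean
$$g_{x,e}=\tfrac12-\max_\varsigma\big(\varepsilon-\|(x,e)-(x_\varsigma,e_\varsigma)\|_\infty^\alpha\big)^+.$$
This function is $\alpha$-Hölder with constant $1$. A smaller Hölder constant is obtained by scaling the perturbation. Here $C'n=\Theta(\varepsilon^{-m/\alpha})$, so Lemma 7 applies for small $c$ and gives regret $\Omega(\varepsilon T)$. ∎
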